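# Probabilistic Linear Explanations in Time Quasi-Polynomial in the Inverse Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic linear explanation accounts for a prediction $f(x)$ by a sparse vector $w$ such that $f$ stays close to $f(x)$ on the hyperplane $w\cdot z=w\cdot x$. Existing algorithms optimize a surrogate objective, and their guarantees lose a factor exponential in the sparsity. We show that the true precision error can be optimized at a cost that depends on the *coverage* of the explanation, which is the probability of its hyperplane. For any black-box model and any sparsity level $k$, our algorithm returns a $k$-sparse explanation of coverage at least $(1-\epsilon)\gamma$ whose error is within $\epsilon$ of the best achievable with coverage $\gamma$. Under the uniform distribution on $d$ features, or any neighborhood distribution of fixed spread, it runs in time $\mathrm{poly}(d)\exp(\mathrm{poly}(\ln(1/\gamma),1/\epsilon))$. A quasi-polynomial dependence on $1/\gamma$ is necessary under the randomized Exponential Time Hypothesis. The algorithm rests on a general theorem: a black box can distinguish only quasi-polynomially many integer linear scores, and representatives for all of them can be listed. This also yields a proper agnostic query learner for index models on the Boolean cube with arbitrary link functions.

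## 1 INTRODUCTION

Formal explainability asks for explanations whose quality can be proved. A *probabilistic explanation* is a small set of features that nearly determines a prediction [Wäldchen et al., 2021]. To handle regression, Koriche et al. [2025] replaced the set by a sparse linear score. For a model $f$ and an instance $x\in\{\pm1\}^d$, their problem is to

$$\begin{array}{ll}\text{minimize}&\mathsf P(w)=\mathbb E_z\big[\,|f(z)-f(x)|\ \big|\ w\cdot z=w\cdot x\big]\\ \text{subject to}&w\cdot x=f(x)\ \text{ and }\ \|w\|_0\le k.\end{array}\tag{P1}$$

They raised the possibility of additive approximations, and then minimized a surrogate, the least-squares *fidelity* of $w$. The resulting guarantees compare the output with the best fidelity rather than the best precision. Under the uniform distribution they also lose a factor $2^k$ [Koriche et al., 2026].

That factor is the inverse probability of fixing $k$ features, and a linear explanation need not pay it. Its *coverage* is $\mathsf C(w)=\mathbb P_z[w\cdot z=w\cdot x]$, and a tally of $k$ features has coverage $\Theta(1/\sqrt k)$ at a typical instance. For example, a tally explains the parity of these features with no error, whereas an informative subset must fix all of them. Coverage measures how widely an explanation applies, and how many random instances are needed to audit it. We therefore study the problem

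$$\begin{array}{ll}\text{minimize}&\mathsf P(w)\\ \text{subject to}&w\cdot x=f(x),\quad \|w\|_0\le k,\quad \mathsf C(w)\ge\gamma.\end{array}\tag{P2}$$

Under the uniform distribution, (P1) is the case $\gamma=2^{-k}$. In general a feasible vector can involve $\Theta(\gamma^{-2})$ features, so exhaustive search is exponential in $1/\gamma$ even when its support is known. *If a precise explanation can be audited cheaply, can one also be found?*

We show that one can be found in quasi-polynomial time. In Section 4, we first prove that time $\mathrm{poly}(d)\exp(\ln^{2-c}(1/\gamma))$ is impossible for every $c>0$, under the randomized Exponential Time Hypothesis (ETH).

In Section 5, we replace the exact equation defining a hyperplane by a smooth function of logarithmically many phases. In Section 6, we use this to list representatives of all integer scores (Theorem 2). In Section 7, we solve (P2), over arbitrary real weights and with no loss in sparsity, in time

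$$\mathrm{poly}(d)\cdot\exp\big(\mathrm{poly}(\ln(1/\gamma),1/\epsilon)\big)$$

for every fixed spread (Theorem 3). The same bound holds for minimizing sparsity under a precision constraint, the problem left open by Koriche et al. [2025], with the same coverage requirement and additive slack.

## 2 RELATED WORK

The closest work is that of Koriche et al. [2025, 2026]. Their extended version bounds the conditional squared error by $(1+e^{-\sigma})^k$ times the fidelity error, where $\sigma$ is the spread of the distribution.

Lemma 1 of their conference version has no such factor, but one is needed. Take $x=\mathbf 1$, $w=\mathbf 1_{[k]}/k$ and $d\gg k$. Let $f(z)=w\cdot z$, except that $f(z)=-1$ when $w\cdot z=1$ and $z\neq x$. Under the uniform distribution the fidelity error is at most $4\cdot2^{-k}$, while $\mathsf P(w)$ is close to $2$. We use neither bound.

For subset explanations, Blanc et al. [2021] treat black boxes at random instances, and Subercaseaux et al. [2025] treat linear classifiers. Coverage is the criterion of the Anchors heuristic [Ribeiro et al., 2018]. Diakonikolas et al. [2024] learn index models with queries under Gaussian inputs, assuming regularity of the link. On the cube, an arbitrary link can express parities and modular counts, and changing one weight can destroy all correlation with the model.

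Lemma 2 below is an analogue of the theorem of Goldreich and Levin [1989] for arbitrary phases. Bakshi et al. [2025] cover the product states having overlap $\tau$ with a quantum state in time $d^{\mathrm{poly}(1/\tau)}$. We need time polynomial in $1/\tau$, and obtain it because our list elements need not themselves have large overlap. Our compression step adapts their version of the sweep of Cramer et al. [2010], and our entropy argument is in the spirit of Brandão and Harrow [2013]. Other borrowed techniques are credited where they appear.

**Notation.** We write $\mathbf 1_S$ for an indicator vector, $\|\cdot\|_0$ for sparsity, and $\mathrm i$ for the imaginary unit. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. For a random variable, $\|Y\|_n=(\mathbb E|Y|^n)^{1/n}$.

A family in an abelian group is *dissociated* if its subset sums are distinct. Every member of a finite family is a $\{0,\pm1\}$-combination of any maximal dissociated subfamily.

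Eigendecompositions and linear programs are treated as exact, since the estimates leave room for finite precision. Standard results that we use are stated in Appendix A.

## 3 PROBLEM FORMULATION

Let $f:\{\pm1\}^d\to[-1,1]$. The neighborhood distribution of spread $\sigma\ge0$ flips each coordinate of $x$ independently with probability $p=1/(1+e^\sigma)\le 1/2$. It is uniform when $\sigma=0$. The *section* of $w$ is $\{z:w\cdot z=w\cdot x\}$. We define the COVERING LINEAR EXPLANATION (CLE) problem as follows.

**Instance:** Query access to $f$, an instance $x$ with $f(x)\ne0$, and parameters $\sigma$, $k$, $\gamma\in(0,1)$ and $\epsilon\in(0,\frac12]$, such that (P2) is feasible with optimum $\mathrm{OPT}$.

**Task:** With probability at least $2/3$, find a $k$-sparse $w$ with $w\cdot x=f(x)$, $\mathsf C(w)\ge(1-\epsilon)\gamma$ and $\mathsf P(w)\le\mathrm{OPT}+\epsilon$.

The condition $f(x)\neq0$ is used only to rescale the output. If $f(x)=0$, our algorithm meets the equation $w\cdot x=0$ up to any prescribed tolerance.

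Set $b_j=\mathbb 1[z_j\ne x_j]$, $u_j=w_jx_j$ and $g(b)=\frac12|f(z)-f(x)|$. Then $b$ has independent Bernoulli($p$) coordinates, and the section becomes $\{u\cdot b=0\}$. For $h\in\{g,1\}$, define

$$H^h_u(c)=\mathbb E\big[h(b)\,\mathbb 1[u\cdot b=c]\big].$$

Thus $\mathsf C(w)=H_u^1(0)$ and $\mathsf P(w)=2H^g_u(0)/H^1_u(0)$. The algorithm uses only the fact that $g$ takes values in $[0,1]$, so it applies to any bounded loss.

The following moment bounds are used for both the lower and the upper bound.

**Lemma 1.** Let $F$ be a multilinear polynomial of degree at most $2$ in independent centered variables bounded by $2$, and let $|F|$ be the Euclidean norm of its coefficients. For $n\ge2$ we have $\|F\|_n\le4n|F|$, and $\|F\|_n\le2\sqrt n\,|F|$ if $F$ is linear. Moreover, if $\widetilde{\mathbb E}$ refers to a probability measure of density at most $e^\lambda$, where $\lambda\geq 2$, then $\widetilde{\mathbb E}|Y|\le e\|Y\|_\lambda$ for every $Y$.

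*Proof.* Round half of each variable independently, and without bias, to a sign. These signs are uniform, so Jensen's and Bonami's inequalities give the first claims. For the last, $\widetilde{\mathbb E}|Y|\le(\widetilde{\mathbb E}|Y|^\lambda)^{1/\lambda}\le e\|Y\|_\lambda$. □

## 4 PROBLEM COMPLEXITY

We encode $n$ Boolean choices in a section of probability $\exp(-\widetilde O(\sqrt n))$. This is the scale of birthday repetition [Aaronson et al., 2014].

**Theorem 1.** Under randomized ETH, for every $c>0$, CLE cannot be solved in time $\mathrm{poly}(d)\exp(\ln^{2-c}(1/\gamma))$. This holds even if $\sigma=0$, $\epsilon=\frac12$, and $f$ is given as a circuit of polynomial size.

*Proof.* Take a gap Max-Cut instance from Appendix A. Let $M_0$ be its signed edge–vertex incidence matrix, padded to size $n\times n$. Then $\|M_0\|=O(1)$, and $\mathrm{val}=\max_{y,y'\in[-1,1]^n}y^\top M_0y'$ is twice the maximum cut. We must distinguish $\mathrm{val}\ge\theta n$ from $\mathrm{val}\le(\theta-c_0)n$, for a given $\theta$ and an absolute constant $c_0>0$.

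Let $d=4n$, split $z=(z',z'')$ into halves, and put

$$Q(z)=z'^\top Mz'',\qquad M=\begin{pmatrix}M_0&-M_0\\-M_0&M_0\end{pmatrix}.$$

We have $Q(\mathbf 1_S)\le\mathrm{val}$ for every $S$, with equality for some $S^*$ having $n$ elements in each half. Let $s\equiv n \pmod 2$ be an integer nearest to $n^{3/4}\ln n$, and let $\alpha=s/n$. Define $f(z)=1$ if

$$\mathbf 1\cdot z\ge2s-n^{0.55}\quad\text{and}\quad Q(z)\ge(\theta-c_0/2)\alpha^2n,$$

and $f(z)=-1$ otherwise. Set $k=2n$ and $\gamma=\big(2^{-n}\binom n{(n+s)/2}\big)^2$, so that $\ln(1/\gamma)=O(\sqrt n\ln^2n)$.

For $|S|=2n$, let $\nu_S$ be the product measure with mean $\alpha\mathbf 1_S$. A *rectangle* is the product of a set of values of $z'$ and a set of values of $z''$. Call it *heavy* if its $\nu_S$-measure is at least $\exp(-n^{0.4})$. We claim that, under $\nu_S$ conditioned on any heavy rectangle,

$$|Q(z)-\alpha^2Q(\mathbf 1_S)|<c_0\alpha^2n/2\quad\text{with probability }1-o(1).\tag{1}$$

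Write $z-\alpha\mathbf 1_S=(X,Y)$. The vectors $X,Y$ remain independent under the conditioning. Let $\Sigma_X,\Sigma_Y$ be their conditional second-moment matrices. Their diagonal entries are at most $4$. By Lemma 1 and duality, their off-diagonal parts have Frobenius norm $O(n^{0.4})$. Hence

$$\mathbb E(X^\top MY)^2\le\|M\|^2\|\Sigma_X\|_F\|\Sigma_Y\|_F=O(n).$$

Each of the two terms of $Q$ that are linear in $X$ or $Y$ has second moment $O(n^{0.4}\alpha^2n)=o(n)$. Since $\alpha^2n\sim\sqrt n\ln^2n$, Chebyshev's inequality gives (1).

*Completeness.* Suppose that $\mathrm{val}\ge\theta n$. Let $H^*$ be the rectangle on which the coordinates of $S^*$ sum to $s$ in each half. Its uniform measure is $\gamma$. Its $\nu_{S^*}$-measure is at least $(n+1)^{-2}$, because $s$ is a mode of each sum, and $\nu_{S^*}$ is uniform on it. By (1), and Hoeffding's inequality outside $S^*$, we have $f=1$ on a $1-o(1)$ fraction of $H^*$.

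The set $H^*$ is cut out by one equation, with weights $1$ and $2n+1$ on the two halves of $S^*$ and a nonzero right-hand side. So with probability at least $\gamma/2$, a uniform $x$ has $f(x)=1$ and $\mathrm{OPT}=o(1)$.

*Soundness.* Suppose that $\mathrm{val}\le(\theta-c_0)n$. Let $H$ be a section of measure at least $\gamma/4$ of a vector $w$ supported in some $S$ of size $2n$. We show that $f=1$ on an $o(1)$ fraction of $H$.

Partition $H$ into rectangles $\mathcal R$ according to $w'\cdot z'$ and the sums of $z$ over the parts of $S$ in the two halves. Each of these sums takes at most $2n+1$ values, so Cauchy–Schwarz gives $\sum_{\mathcal R}\sqrt{\nu_S(\mathcal R)}\le2n+1$. The rectangles that are not heavy therefore have total $\nu_S$-measure at most $(2n+1)\exp(-n^{0.4}/2)$.

The density $\prod_{j\in S}(1+\alpha z_j)$ of $\nu_S$ is an increasing function of $\mathbf 1_S\cdot z$. At the value $2s$ it is at least $(n+1)^{-2}/\gamma$, by the computation for $H^*$. It is therefore at least $\exp(-n^{0.31})/\gamma$ on $\Omega=\{\mathbf 1_S\cdot z\ge2s-2n^{0.55}\}$. It follows that the non-heavy rectangles meet $\Omega$ in uniform measure $o(\gamma)$.

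On each heavy rectangle $\nu_S$ is uniform, so $f=1$ with probability $o(1)$ by (1). Outside $\Omega$, the event $f=1$ requires $\sum_{j\notin S}z_j\ge n^{0.55}$, which has probability $o(1)$ given $H$. This proves soundness.

Now run a CLE algorithm on $O(1/\gamma)$ uniform instances $x$. Accept if some $k$-sparse output has, according to sampling, coverage at least $\gamma/3$ and $f=1$ on at least half of its section. This decides the gap problem in time $\exp(n^{1-c'})$ for some $c'>0$. □

## 5 DEALING WITH EXACT EQUALITIES

In Sections 5 and 6, weights and scores lie in $\mathbb Z_q$ for some $q\ge2$, and $g:\{0,1\}^d\to[0,1]$ is arbitrary. Fix $\epsilon\le\frac12$ and $\xi\le\frac14$, and put $\ell=\ln(dq/\xi)$. A quantity is *modest* if it is bounded by a fixed polynomial in $\ell/(p\epsilon)$, and *affordable* if its logarithm is modest.

For $\theta,\theta'\in\mathbb R^d$, let

$$\chi_\theta(b)=e^{\mathrm i\theta\cdot b},\qquad\Delta(\theta,\theta')=\sum_j|e^{\mathrm i\theta_j}-e^{\mathrm i\theta'_j}|^2.$$

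For a list $L$, write $\Delta(\theta,L)=\min_{\theta'\in L}\Delta(\theta,\theta')$. Since $|\mathbb E e^{\mathrm i\theta_jb_j}|^2=1-p(1-p)|e^{\mathrm i\theta_j}-1|^2$, we have

$$|\mathbb E\chi_\theta|\le\exp(-p\Delta(\theta,0)/4).\tag{2}$$

We first locate, approximately, every phase that correlates with the model.

**Lemma 2.** Let $\tau\in(0,1)$. In time $\mathrm{poly}(d,\ln q,1/\tau)$, one can compute a list $L\ni0$ of size $O(d\ln q/\tau^2)$ such that the following holds with probability at least $0.99$. Every $\theta\in\frac{2\pi}q\mathbb Z^d$ with $|\langle\chi_\theta,h\rangle|\ge\tau$ for some $h\in\{g,1\}$ satisfies $\Delta(\theta,L)\le\frac{256}p\ln\frac4\tau$.

*Proof.* The case $h=1$ follows from (2). Consider $h=g$.

*Compression.* We build spaces $V_j$ of functions of $b_1,\dots,b_j$, each with a real orthonormal basis. Start with the constants $V_0$. Let $U_j$ be the tensor product of $V_{j-1}$ with the functions of $b_j$. On $U_j$, consider the form

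$$\rho_j(\phi)=\mathbb E_{b_{>j}}\big|\mathbb E_{b_{\le j}}[\bar\phi\, g]\big|^2 .$$

Its trace is at most $1$ by Bessel's inequality. Each matrix entry is the mean of a variable $\phi(a)\phi'(a')g(a,b_{>j})g(a',b_{>j})$, where $a,a'$ are independent prefixes. This variable has second moment at most $1$.

Put $\eta=\tau^2/(32d^2)$ and estimate the matrix by sampling, within $\eta/2$ in spectral norm. Let $V_j$ be spanned by the eigenvectors of the symmetric estimate whose eigenvalues are at least $\eta$. Then $\dim V_j\le2/\eta$, and $\rho_j(\phi)\le2\eta\|\phi\|^2$ on $U_j\ominus V_j$.

Let $\Pi_j$ project onto the tensor product of $V_j$ with all functions of $b_{>j}$. The function $(\Pi_{j-1}-\Pi_j)\chi_\theta$ is the product of an element of $U_j\ominus V_j$, of norm at most $1$, with a unit function of $b_{>j}$. Summing over $j$ gives

$$|\langle\chi_\theta,g-\Pi_dg\rangle|\le d\sqrt{2\eta}=\tau/4 .$$

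Estimate $\Pi_dg\in V_d$ within $\tau/4$ and normalize it. (If the estimate is zero, no $\theta$ needs covering.) We obtain a unit function $\psi$ with $|\langle\chi_\theta,\psi\rangle|\ge\tau/4$ for every $\theta$ to be covered.

By construction, $\psi(b)$ is a product of $d$ known matrices of polynomial size, the $j$th depending only on $b_j$. Norms of its contractions with product vectors can thus be computed in polynomial time.

*Sampling a phase.* Identify a function $\phi$ of one bit with $(\sqrt{1-p}\,\phi(0),\sqrt p\,\phi(1))\in\mathbb C^2$. Then $\chi_\theta=\bigotimes_j\chi_j$, where $\chi_j=(\sqrt{1-p},\sqrt p\,e^{\mathrm i\theta_j})$.

The four vectors $y_s=\frac12(1,\mathrm i^s)$ satisfy $\sum_sy_sy_s^*=I$. So each unit vector $v\in\mathbb C^2$ defines a distribution $\pi_v(s)=|\langle y_s,v\rangle|^2$, and

$$\sum_s\mathrm i^s\pi_v(s)=\bar v_0v_1,\qquad\|\pi_v-\pi_{v'}\|_1\le2\sqrt{1-|\langle v,v'\rangle|^2}.\tag{3}$$

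The right side of the inequality is the trace norm of $vv^*-v'v'^*$.

Sample $(s_1,\dots,s_d)$ sequentially from $Q(s)=|\langle y_{s_1}\otimes\dots\otimes y_{s_d},\psi\rangle|^2$. Let $Q_j$ be the conditional law of $s_j$ given the sampled prefix. Output the phases $\theta'_j=\arg\sum_s\mathrm i^sQ_j(s)$.

To analyze this, fix $\theta$ and put

$$a_j=|\langle y_{s_1}\otimes\dots\otimes y_{s_j}\otimes\chi_{j+1}\otimes\dots\otimes\chi_d,\psi\rangle|^2 .$$

Then $a_0\ge\tau^2/16$ and $a_d=Q(s)$. Contract $\psi$ with $y_{s_1},\dots,y_{s_{j-1}}$ and with $\chi_{j+1},\dots,\chi_d$, and normalize the result to a unit vector $v_j\in\mathbb C^2$. Let $\widetilde Q$ be the law whose successive conditionals are $\pi_{v_j}$. It is well defined because all $a_j$ stay positive along its paths. With $F_j=|\langle\chi_j,v_j\rangle|^2$, we have $\pi_{v_j}(s_j)=F_ja_j/a_{j-1}$. Therefore

$$\widetilde Q(s)=\frac{Q(s)}{a_0}\prod_jF_j .$$

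This gives $Q\ge a_0\widetilde Q$ and

$$\mathrm{KL}(\widetilde Q\|Q)+\mathbb E_{\widetilde Q}\sum_j\ln(1/F_j)=\ln(1/a_0).$$

The chain rule, Pinsker's inequality and (3) now give

$$\mathbb E_{\widetilde Q}\sum_j\|Q_j-\pi_{\chi_j}\|_1^2\le\mathbb E_{\widetilde Q}\sum_j\Big(2\|Q_j-\pi_{v_j}\|_1^2+8(1-F_j)\Big)\le8\ln\frac1{a_0}.$$

By (3) again, $|e^{\mathrm i\theta'_j}-e^{\mathrm i\theta_j}|\le2\|Q_j-\pi_{\chi_j}\|_1/\sqrt{p(1-p)}$. Hence $\mathbb E_{\widetilde Q}\Delta(\theta,\theta')\le\frac{128}p\ln\frac4\tau$.

The required bound therefore holds with $\widetilde Q$-probability at least $\frac12$, and so with $Q$-probability at least $\tau^2/32$. Repeat $O(d\ln q/\tau^2)$ times, and take a union bound over the $q^d$ phases. □

From now on, let $\zeta=\xi/10$, let $L$ be a successful list for $\tau=\zeta$, and set

$$m=\lceil\log_2q\rceil,\qquad R=C\ell^2/p$$

for a large absolute constant $C$. Given $t_1,\dots,t_m\in\mathbb Z_q$, let $T$ be the set of their $\{0,\pm1\}$-combinations. Call $u\in\mathbb Z_q^d$ *confined* if

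$$\Delta(2\pi tu/q,L)\ge R\quad\text{for every }t\notin T.$$

Let $\omega(a)=(2\pi t_ra/q)_{r\le m}$, taken modulo $2\pi$. For $y\in\mathbb R^m$, let $\Phi(y)=\exp(-\beta\sum_r(1-\cos y_r))$. Define a probability distribution on $\mathbb Z_q$ by $K(a)\propto\Phi(\omega(a))$, and set

$$\widetilde H^h_u(c)=\sum_aK(a)H^h_u(c+a)=\mathbb E[h(b)K(u\cdot b-c)].$$

This is smoothing over a Bohr set. Since a section may have very small probability, we need the smoothing error to be relative to that probability.

**Lemma 3.** There is a modest $\beta\ge1$, independent of $t_1,\dots,t_m$, such that for every confined $u$, every $c$, and $h\in\{g,1\}$,

$$|\widetilde H^h_u(c)-H^h_u(c)|\le\epsilon H^1_u(c)+\xi .$$

*Proof.* Let $|a|_\omega$ be the sum of the distances of the coordinates of $\omega(a)$ from $2\pi\mathbb Z$. Choose a positive integer $D=O(\ell)$ with $q/(D+1)!\le\zeta$, and put $N=\lceil16D^2/\epsilon\rceil$.

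*Step 1: functions with spectrum in $T$ vary slowly.* Suppose that $F(c)=\sum_t\widehat F(t)e^{2\pi\mathrm itc/q}$ takes values in $[0,1]$, and that $\sum_{t\notin T}|\widehat F(t)|\le\zeta$. We claim that, whenever $|a|_\omega\le1/N$,

$$|F(c+a)-F(c)|\le\frac\epsilon4\max_{0\le n\le N}F(c+na)+8\zeta.\tag{4}$$

For $t\in T$, the angle $2\pi ta/q$ is within $1/N$ of $2\pi\mathbb Z$. Expanding the exponentials to order $D$ gives a real polynomial $G$ of degree at most $D$ with $|G(n)-F(c+na)|\le2\zeta$ for $n=0,\dots,N$.

Let $M=\max_nF(c+na)+2\zeta$ and $M'=\max_{[0,N]}|G'|$. Then $|G|\le M+M'/2$ on $[0,N]$. Markov's polynomial inequality gives $M'\le(2D^2/N)(M+M'/2)$, so $M'\le\epsilon M/4$. This proves (4). The device is the one used by Nisan and Szegedy [1994].

*Step 2: nearby scores have comparable probabilities.* We claim that

$$H_u^1(c+a)\le3H^1_u(c)+\zeta\qquad\text{whenever }|a|_\omega\le1/N.\tag{5}$$

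Partition $[d]$ at random into $n_0=\lceil32\ln(2/\zeta)\rceil$ parts. For $t\notin T$, the sum $\Delta(2\pi tu/q,0)$ is at least $R$ and has terms in $[0,4]$. A given part receives less than $R/(2n_0)$ of this sum with probability at most $e^{-R/(32n_0)}$. By a union bound, there is a partition in which this happens for no part and no $t\notin T$.

Let $X$ be the contribution of one part to $u\cdot b$. By (2), $|\mathbb Ee^{2\pi\mathrm itX/q}|\le\zeta/q$ for $t\notin T$. Thus (4) applies to $F(c)=\mathbb P[X+c\in\Omega]$ for every $\Omega\subseteq\mathbb Z_q$. It shows that $X$ and $X+a$ are within $\frac12$ in total variation.

We now extract Bernoulli parts [McDonald, 1980]. The measure $\nu(c)=\min\{\mathbb P[X=c],\mathbb P[X=c+a]\}$ has mass at least $\frac12$, and the law of $X$ dominates $\frac12(\nu(c)+\nu(c-a))$. So, with probability at least $\frac12$, the variable $X$ can be generated by adding $a$ times a fresh fair bit to another variable.

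Doing this independently in all parts gives $u\cdot b=Y+aS$ in law, where $S$ is Binomial$(n,\frac12)$ given the random pair $(Y,n)$, and $\mathbb P[n<n_0/4]\le e^{-n_0/8}$. Hence $\mathbb P[S\le n/4]\le2e^{-n_0/32}\le\zeta$. For $s>n/4$ we have $\binom ns\le3\binom n{s-1}$. Replacing $s$ by $s-1$ turns the event $Y+as=c+a$ into the event with score $c$, which proves (5).

*Step 3: averaging.* By confinement and Lemma 2, the Fourier coefficients of $H^h_u$ outside $T$ are at most $\zeta/q$ in modulus. If $|a|_\omega\le N^{-2}$, then (5) applies to $na$ for every $n\le N$. Since $H^h_u\le H^1_u$, inequality (4) yields

$$|H^h_u(c+a)-H^h_u(c)|\le\epsilon H^1_u(c)+9\zeta .$$

The normalizing constant of $K$ is at least $\Phi(0)=1$. So the other values of $a$ have $K$-measure at most $q\exp(-2\beta/(\pi^2mN^4))$. This is at most $\zeta$ for $\beta=5mN^4\ln(q/\zeta)$. □

## 6 DEALING WITH THE WEIGHTS

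The list $L$ determines the relevant phases of a score only up to a modest Euclidean error. We next show that the effect of this error is captured by affordably many additive statistics.

Fix $t_1,\dots,t_m$ and $\Theta\in\mathbb R^{m\times d}$. For $a\in\mathbb Z_q$, let $e_j(a)\in(-\pi,\pi]^m$ be congruent to $\omega(a)$ minus the $j$th column of $\Theta$. Let $E(u)$ be the matrix with columns $e_j(u_j)$, and let $E_B(u)$ be its restriction to the columns in $B$. With $\bar b=b-p\mathbf 1$,

$$\omega(u\cdot b)\equiv\Theta b+E(u)\bar b+pE(u)\mathbf 1\pmod{2\pi}.\tag{6}$$

Put $R'=10mR$.

**Lemma 4.** There is a $\delta\le1/(2m)$, with $1/\delta$ modest, such that the following holds. Given $t_1,\dots,t_m$, $\Theta$, and a partition of $[d]$ into at most $3R'/\delta^2$ blocks, one can compute a set $\mathcal V$ of unit vectors in affordable time. With probability at least $0.99$, we have

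$$|\widetilde H^h_v(c)-\widetilde H^h_u(c)|\le\epsilon\widetilde H^1_u(c)\qquad\text{for all }c\text{ and }h\in\{g,1\}$$

for every pair $u,v\in\mathbb Z_q^d$ satisfying these conditions:

- (a) For each block $B$, either $u_B=v_B$ or $\|E_B(u)\|_F\le\delta$.
- (b) For each block $B$, the entries of $E_B(u)E_B(u)^\top$ and $E_B(v)E_B(v)^\top$ differ by at most $\delta^3$.
- (c) $\|(E(u)-E(v))\varphi\|_\infty\le\delta^3$ for every $\varphi\in\mathcal V\cup\{\mathbf 1\}$.

*Proof.* Let $\lambda=2\beta m$, so that $e^{-\lambda}\le\Phi\le1$. Below, $\kappa$ denotes a fixed polynomial in $\beta$ and $m$ that may grow from line to line. We choose $\delta\ll1/\kappa$ at the end.

Differentiating $\ln\Phi$ gives three facts. First, $\Phi(y+y')\le e^{\beta\|y'\|_1}\Phi(y)$. Second, the first and second partial derivatives of $\Phi$ are at most $2\beta^2\Phi$ in modulus. Third, its third derivative in direction $y'$ is at most $5(\beta\|y'\|_1)^3\Phi$ in modulus.

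*One block.* Fix a block $B$, an assignment $a$ of the bits outside $B$, and $y\in\mathbb R^m$. For $X\in\mathbb R^{m\times B}$ with rows $X_r$ and $\|X\|_F\le2\delta$, define

$$I_h(X)=\mathbb E_{b_B}\big[h(a,b_B)\,\Phi(\Theta_Bb_B+y+X\bar b_B)\big],\qquad M=I_1(0)\geq e^{-\lambda}.$$

Let $\widetilde{\mathbb E}$ have density $\Phi(\Theta_Bb_B+y)/M\le e^\lambda$. With derivatives evaluated at $\Theta_Bb_B+y$, put

$$\alpha_r=\mathbb E[h\,\partial_r\Phi\,\bar b_B],\qquad\mu_{rr'}=p(1-p)\,\mathbb E[h\,\partial_{rr'}\Phi],$$

$$\Gamma_{rr'}=\mathbb E\big[h\,\partial_{rr'}\Phi\,(\bar b_B\bar b_B^\top-p(1-p)I)\big].$$

Since $\bar b_j^2-p(1-p)=(1-2p)\bar b_j$, the matrix in parentheses has multilinear entries. Lemma 1 and duality show that $\|\alpha_r\|$, $|\mu_{rr'}|$ and $\|\Gamma_{rr'}\|_F$ are at most $\kappa M$. Taylor's formula gives

$$I_h(X)=I_h(0)+\sum_r\alpha_r\cdot X_r+\frac12\sum_{r,r'}\big(\mu_{rr'}X_r\cdot X_{r'}+X_r^\top\Gamma_{rr'}X_{r'}\big)\pm\kappa\delta^3M.\tag{7}$$

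To verify the remainder, note that it is at most $M\,\widetilde{\mathbb E}[Y^3e^Y]$, where $Y=\beta\|X\bar b_B\|_1$. Lemma 1 gives $\|Y\|_n\le4\beta\delta\sqrt{nm}$. Hence, when $4\beta\delta\sqrt{\lambda m}\le1$,

$$\widetilde{\mathbb E}[Y^3e^Y]\le e\sum_{i\ge0}\frac{\big(4\beta\delta\sqrt{(i+3)\lambda m}\big)^{i+3}}{i!}\le\kappa\delta^3 .$$

In particular, (7) implies $M\le2I_1(X)$.

*The test vectors.* The entries of $\alpha_r$ and $\Gamma_{rr'}$ are periodic and $\kappa$-Lipschitz in $y$. Take an affordable grid of values of $y$ and, for each block, one affordable sample of values of $b_B$. By Hoeffding's inequality and a union bound, with probability at least $0.995$ the empirical estimates at the nearest grid point are within $\delta^3e^{-\lambda}$ of $\alpha_r$ and $\Gamma_{rr'}$. This holds in Euclidean and Frobenius norm, simultaneously for all $B,a,y,h$.

Let $\mathcal V(B,a)$ contain, for all grid points and all $h,r,r'$, the normalized nonzero estimates of $\alpha_r$ and an orthonormal eigenbasis of the estimate of $\Gamma_{rr'}$. Extend these vectors by zero outside $B$. Say that $a$ is *bad* for $(B,u,v)$ if some vector in $\mathcal V(B,a)$ violates the inequality in (c).

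For each block, draw $\lceil\delta^{-3}e^\lambda\ln(200dq^{2d})\rceil$ independent assignments $a$. Let $\mathcal V$ be the union of the resulting sets. With probability at least $0.995$, every triple whose bad assignments have probability above $\delta^3e^{-\lambda}$ receives a bad sample. Thus (c) implies that bad assignments have probability at most $\delta^3e^{-\lambda}$ in each block.

*Replacing blocks.* Let $u,v$ satisfy (a)–(c), and let $B$ be a block with $u_B\ne v_B$. By (a) and (b), both $X=E_B(u)$ and $X'=E_B(v)$ have Frobenius norm at most $2\delta$.

Suppose that $a$ is not bad. For each estimate $\widehat\Gamma$, expansion in its eigenbasis gives $\|\widehat\Gamma(X_r-X_r')\|\le\delta^3\|\widehat\Gamma\|_F$. Likewise $|\widehat\alpha\cdot(X_r-X_r')|\le\delta^3\|\widehat\alpha\|$. Together with (b) and (7), these give

$$|I_h(X)-I_h(X')|\le\kappa\delta^3I_1(X)\qquad\text{for every }y.$$

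Now define $J_h(E)=\mathbb E[h(b)\Phi(\Theta b+E\bar b+y_0)]$, where $y_0=pE(u)\mathbf 1-\omega(c)$. Pass from $E(u)$ to $E(v)$ one block at a time. At each step, condition on the bits outside the block, and use $J_1\ge e^{-\lambda}$ to absorb the bad assignments. Each step changes $J_h$ by at most $\kappa\delta^3$ times the current value of $J_1$. Applying this first to $h=1$ shows that the total change is at most $(e^{3\kappa R'\delta}-1)J_1(E(u))$.

Finally, replacing $E(u)\mathbf 1$ by $E(v)\mathbf 1$ in $y_0$ changes the integrand by a factor within $e^{\pm\beta m\delta^3}$. By (6), the lemma follows with $\delta=\epsilon/(20\kappa R')$. □

We will match these statistics by linear programming, as in the method of Arora et al. [1999]. The rounding must keep some statistics exact while concentrating the others. Bansal [2019] gives general results of this kind. The short version below uses concave estimators, as in Harvey and Olver [2014].

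A *statistic* on $A^d$ is a function $F(v)=\sum_jF_j(v_j)$. For distributions $\pi=(\pi_1,\dots,\pi_d)$ on a finite set $A$, put $F(\pi)=\sum_j\mathbb E_{\pi_j}F_j$. A coordinate is *fractional* if $\pi_j$ is not a point mass.

**Lemma 5.** Given $\pi$ and $s-1$ statistics, one can sample in polynomial time a tuple $\pi'$ that preserves these statistics, enlarges no support, and has fewer than $s$ fractional coordinates. Moreover, let $F$ be any statistic such that, over the fractional coordinates of $\pi$, we have $|F_j|\le M$ on the support of $\pi_j$ and $\sum_j\mathbb E_{\pi_j}F_j^2\le V$. Then

$$\mathbb P\big[|F(\pi')-F(\pi)|\ge t\big]\le2\exp\Big(-\frac1s\min\Big\{\frac{t^2}{4V},\frac t{2M}\Big\}\Big).$$

*Proof.* While there are $s$ fractional coordinates, choose $s$ of them, and two support points in each. Some nonzero combination of the $s$ transfers of mass between these pairs preserves the $s-1$ statistics. Move along this line, in one of its two directions, until a mass vanishes. Choose the direction at random so that the move has mean zero. There are at most $d|A|$ moves.

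Discard the coordinates that were initially point masses, and let $\Psi(\pi)=\prod_j(\mathbb E_{\pi_j}e^{\eta F_j})^{1/s}$. Along each line, $\Psi$ is a constant times the geometric mean of $s$ positive affine functions, so it is concave. For $|\eta|\le1/M$, Jensen's inequality and the bound $e^y\le1+y+y^2$ on $[-1,1]$ give

$$\mathbb E e^{\eta F(\pi')/s}\le\mathbb E\Psi(\pi')\le\Psi(\pi)\le e^{(\eta F(\pi)+\eta^2V)/s}.$$

Take $\eta=\pm\min\{t/(2V),1/M\}$. □

Call $v\in\mathbb Z_q^d$ an *$(\epsilon,\xi)$-substitute* for $u$ if $\|v\|_0\le\|u\|_0$, if $\mathbf 1\cdot v\ne0$ whenever $\mathbf 1\cdot u\neq0$, and if

$$|H^h_v(c)-H^h_u(c)|\le\epsilon H^1_u(c)+\xi\qquad\text{for all }c\in\mathbb Z_q\text{ and }h\in\{g,1\}.$$

**Theorem 2.** Let $A\subseteq\mathbb Z_q$ contain $0$. Given query access to $g:\{0,1\}^d\to[0,1]$, one can compute in time

$$\mathrm{poly}(d)\cdot\exp\big(\mathrm{poly}(\ln(kq/\xi),1/\epsilon,1/p)\big)$$

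a list of vectors in $A^d$ that, with probability at least $0.9$, contains an $(\epsilon,\xi)$-substitute for every $k$-sparse $u\in A^d$.

*Proof.* We first obtain affordable time, and then remove $d$ from the exponent. Fix $u$. We describe a trial in which every guess is drawn at random from affordably many options.

*1. Phases.* Compute $L$. Let $T^*=\{t:\Delta(2\pi tu/q,L)<4R\}$. A maximal dissociated subset of $T^*$ has at most $m$ elements. Guess such a subset and pad it with zeros to obtain $t_1,\dots,t_m$, so that $T^*\subseteq T$. For each $r$, guess an element of $L$ nearest to $2\pi t_ru/q$, and make it the $r$th row of $\Theta$. Then

$$\|E(u)\|_F^2\le\tfrac{\pi^2}4\cdot4mR\le R' .$$

*2. Blocks.* Guess a partition of $[d]$ into as few intervals as possible, each of which is a singleton or satisfies $\|E_B(u)\|_F\le\delta$. Any two consecutive intervals together have squared norm above $\delta^2$, so there are at most $3R'/\delta^2$ intervals. Compute $\mathcal V$ by Lemma 4.

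The entries of $E_B(v)E_B(v)^\top$, and the coordinates of $E(v)\varphi$ for $\varphi\in\mathcal V\cup\{\mathbf 1\}$, are statistics of $v$. Call them *tests*, and let $n_1$ be their number, which is affordable. Put

$$s=m+2,\qquad\eta=\delta^3/10,\qquad\rho=\frac{\eta}{4s\ln(200n_1)} .$$

*3. Large columns.* Guess $\|u\|_0$. Guess also the coordinates with $\|e_j(u_j)\|>\rho$ and their weights, and call these coordinates *pinned*. Their number is at most $R'/\rho^2$, which is modest. Every block with $\|E_B(u)\|_F>\delta$ is a pinned singleton.

*4. Test values.* Guess the value at $u$ of every test, within $\eta$. Only modestly many tests do not involve $\mathcal V$, and their values can be guessed directly.

For the others we use a perceptron argument. Start with the matrix $G=0$. While $|(E(u)-G)_r\cdot\varphi|>\eta$ for some row $r$ and some $\varphi\in\mathcal V$, add $\pm\eta\varphi$ to that row of $G$, with the sign of the discrepancy. Each update lowers $\|E(u)-G\|_F^2$ by at least $\eta^2$. It thus suffices to guess a sequence of at most $R'/\eta^2$ updates.

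*5. Linear program.* Find distributions $\pi_j$ on $A$ satisfying the following constraints.

- Pinned coordinates take their guessed weights. The others are supported on $\{a:\|e_j(a)\|\le\rho\}$.
- The expected sparsity is at most $\|u\|_0$.
- Every test is within $\eta$ of its guessed value.
- For all $t\notin T$ and $\theta\in L$, the statistic $v\mapsto\Delta(2\pi tv/q,\theta)$ is at least $4R$ at $\pi$.

This program has affordable size. If the guesses are correct, $u$ is a feasible solution.

*6. Rounding.* Apply Lemma 5, preserving the sparsity and the $m$ coordinates of $E(v)\mathbf 1$. Every other test satisfies the hypotheses of that lemma with $M=\rho$ and $V=\rho^2$. For $\varphi\in\mathcal V$, this is because $\|\varphi\|=1$. For a Gram entry of a block that is not a pinned singleton, the sum of second moments is at most $\rho^2(\delta^2+2m\eta)\le\rho^2$. So, with probability at least $0.99$, no test moves by more than $\eta$.

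A distance statistic of value $\mu\ge4R$ has $M=4$ and $V=4\mu$. It drops below $\mu/2$ with probability at most $2e^{-R/(16s)}$. There are at most $q|L|=e^{O(\ell)}$ such statistics, and $s=O(\ell)$. So all of them remain at least $2R$ with probability at least $0.99$.

Assign each remaining fractional coordinate a value in its support, choosing $0$ when possible. This gives $v$ with $\|v\|_0\le\|u\|_0$.

If $\mathbf 1\cdot v=0\ne\mathbf 1\cdot u$, guess a coordinate where $v_j\ne u_j$, and guess $u_j$ to replace $v_j$. Choose one with $v_j\ne0$ if there is one. If there is none, the support of $v$ lies within that of $u$. In both cases the sparsity bound survives, and the sum becomes nonzero.

These last changes involve at most $s$ unpinned coordinates. They move each test by at most $2s\rho\le\eta$, and each distance by at most $4s\le R$.

*Correctness.* Both $u$ and $v$ are confined, and their tests differ by at most $4\eta\le\delta^3$. Lemma 4 applies to the pair, and Lemma 3 applies to each vector. Taking $h=1$ gives $H^1_v(c)=O(H^1_u(c)+\xi)$. Then, for either $h$,

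$$|H^h_v(c)-H^h_u(c)|\le O(\epsilon)H^1_u(c)+O(\xi).$$

After rescaling $\epsilon$ and $\xi$, a trial finds a substitute with inverse-affordable probability. Affordably many trials cover all of the at most $q^d$ targets with probability at least $0.99$.

*Reducing the dimension.* We select features by noisy influence, a standard tool in the study of juntas [see De et al., 2019]. Expand $g$ in the orthonormal product basis, and set

$$\varrho=\frac k{k+1},\qquad\mathrm{Inf}_j=\sum_{S\ni j}\varrho^{|S|}\widehat g(S)^2 .$$

These numbers sum to at most $k+1$. Each equals $\mathbb E[g(b)(g(b')-g(b''))]$, where $b'$ is a $\varrho$-correlated copy of $b$, and $b''$ is $b'$ with bit $j$ resampled. So sampling finds a set $I$ of $\mathrm{poly}(k/\xi)$ coordinates outside which $\mathrm{Inf}_j\le\xi^2/k$. For $|S|\le k$,

$$\big\|\mathbb E[g\mid b_S]-\mathbb E[g\mid b_{S\cap I}]\big\|_2^2\le\varrho^{-k}\sum_{j\in S\setminus I}\mathrm{Inf}_j\le e\xi^2 .$$

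Form $I'$ by adding $k$ spare coordinates to $I$, or all the others if fewer remain. Move the nonzero weights of a $k$-sparse $u$ that lie outside $I$ to distinct spare coordinates. This preserves its sparsity, its sum and $H^1_u$. By the last display, it changes $H^g_u$ by $O(\xi)$.

Finally, averaging $g$ over one fixed sample of $O(|I'|/\xi^2)$ assignments outside $I'$ approximates $\mathbb E[g\mid b_{I'}]$ everywhere within $\xi$, with probability at least $0.99$. Run the trials on this average, in dimension $|I'|$, and rescale $\xi$. □

## 7 COMPUTING EXPLANATIONS

It remains to pass from real weights to integers. The next lemma combines the dissociation argument of Tao and Vu [2009] with a weight reduction in the manner of Frank and Tardos [1987].

**Lemma 6.** Let $u\in\mathbb R^d$ be $k$-sparse with $\mathbb P[u\cdot b=0]\ge\gamma$. Then $\|u\|_0\le1/(2p\gamma^2)$. Moreover, with $r_0=\lceil\ln(1/\gamma)/p\rceil$, some integer vector $\tilde u$ has the same zero set on $\{0,1\}^d$, has support within that of $u$, and satisfies $\|\tilde u\|_\infty\le(r_0k)^{r_0+1}$.

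*Proof.* Assume $u\ne0$. Generate each $b_j$ as a fair bit with probability $2p$, and as $0$ otherwise. Let $n$ count the fair bits in the support of $u$. The Littlewood–Offord inequality gives $\gamma\le\mathbb E(n+1)^{-1/2}$. Hence $\gamma^2\le\mathbb E(n+1)^{-1}\le1/(2p\|u\|_0)$.

Let $a=(a_1,\dots,a_r)$ be a maximal dissociated subfamily of the weights. Given the other bits, at most one pattern of the corresponding $r$ bits gives $u\cdot b=0$. So $\gamma\le(1-p)^r$, and $r\le r_0$. Write $u_j=n_j\cdot a$ with $n_j\in\{0,\pm1\}^r$, taking $n_j=0$ when $u_j=0$.

For each $n\in\{-k,\dots,k\}^r$, impose $n\cdot a'=0$ if $n\cdot a=0$, and $n\cdot a'\ge1$ if $n\cdot a>0$. A multiple of $a$ solves this system, and its matrix has rank $r$, so it has a vertex. By Cramer's rule, a positive multiple $\tilde a$ of that vertex is integral, with entries at most $r!k^r$ in modulus.

Set $\tilde u_j=n_j\cdot\tilde a$. Since $\sum_jb_jn_j\in\{-k,\dots,k\}^r$, the numbers $u\cdot b$ and $\tilde u\cdot b$ always have the same sign. □

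**Theorem 3.** CLE can be solved, for every model $f$ and every sparsity level $k$, in time

$$\mathrm{poly}(d)\cdot\exp\big(\mathrm{poly}(\ln(1/\gamma),1/\epsilon,e^\sigma)\big).$$

*Proof.* By Lemma 6, we may replace $k$ by $\min\{k,\lceil1/(2p\gamma^2)\rceil\}$. Put

$$W=(r_0k)^{r_0+1},\qquad A=\{-W,\dots,W\},\qquad q=2kW+1 .$$

The score of a $k$-sparse vector in $A^d$ vanishes modulo $q$ exactly when it vanishes over the integers.

By Lemma 6, the section of an optimal explanation is the zero set of some $k$-sparse $u\in A^d$. The condition $f(x)\ne0$ says that $b=\mathbf 1$ is outside this section, so $\mathbf 1\cdot u\ne0$.

Apply Theorem 2 with accuracy $\epsilon'=\epsilon/100$ and $\xi=\epsilon'\gamma$. For each listed $v$, estimate $H^1_v(0)$ and $H^g_v(0)$ within $\xi$. Keep the $k$-sparse vectors that have $\mathbf 1\cdot v\ne0$ and estimated coverage at least $(1-3\epsilon')\gamma$. Among them, choose the one with the smallest estimated ratio $H^g_v(0)/H^1_v(0)$, and return

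$$w_j=\frac{f(x)\,x_jv_j}{\mathbf 1\cdot v}.$$

This vector satisfies $w\cdot x=f(x)$, and its section is $\{v\cdot b=0\}$.

The estimates for the substitute of $u$ are within $3\epsilon'H^1_u(0)$ of the true values for $u$. So the substitute is kept, and its estimated ratio is at most $\mathrm{OPT}/2+7\epsilon'$. Every kept vector has coverage at least $(1-4\epsilon')\gamma$, and its true ratio is within $3\epsilon'$ of its estimate. Hence $\mathsf P(w)\le\mathrm{OPT}+20\epsilon'$.

Finally, $\ln(kq/\xi)$ is polynomial in $\ln(1/\gamma)$, $1/\epsilon$ and $1/p=1+e^\sigma$. □

The same list handles the reverse problem.

**Corollary 1.** Let $f(x)\ne0$, and let $k^*$ be the least sparsity of a linear explanation with coverage at least $\gamma$ and precision error at most $\eta$, assuming that one exists. Within the time bound of Theorem 3, one can find, with probability at least $2/3$, a linear explanation with sparsity at most $k^*$, coverage at least $(1-\epsilon)\gamma$, and precision error at most $\eta+\epsilon$.

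*Proof.* Run the preceding algorithm with $k=d$. Return the sparsest kept vector whose estimated ratio is at most $\eta/2+7\epsilon'$. The substitute of an optimal solution qualifies, and its sparsity is at most $k^*$. □

Because Theorem 2 preserves all score values at once, it also gives a proper agnostic learner.

**Corollary 2.** Consider the functions $z\mapsto\phi(Uz)$, where $U\in\{-W,\dots,W\}^{r\times d}$ has at most $k$ nonzero columns and $\phi:\mathbb Z^r\to[-1,1]$ is arbitrary. Given queries to any $f:\{\pm1\}^d\to[-1,1]$, one can find, with probability at least $2/3$, a function of this form whose squared error under the uniform distribution is within $\epsilon$ of the best. The running time is $\mathrm{poly}(d)\exp(\mathrm{poly}(r,\ln(kW),1/\epsilon))$.

*Proof.* Write $z=\mathbf 1-2b$ and $g=(1+f)/2$. Encode each column of $U$ in balanced base $2kW+1$. Let $A$ be the set of possible codes, and let $q=(2kW+1)^r$. The functions of $Uz$ are then exactly the functions $\phi(u\cdot b)$ of the encoded score modulo $q$. Their squared error is

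$$\mathbb Ef^2+\sum_c\Big((\phi(c)^2+2\phi(c))H^1_u(c)-4\phi(c)H^g_u(c)\Big).$$

Replacing $u$ by an $(\epsilon',\epsilon'/q)$-substitute changes this by at most $14\epsilon'$. Take $\epsilon'=\epsilon/100$, estimate all the values $H^h_v(c)$ within $\epsilon'/q$, and minimize the sum over $\phi$ and over the $k$-sparse listed vectors. □

## 8 CONCLUSIONS

For fixed accuracy and spread, a nearly optimal linear explanation of any black box can be found in time polynomial in the dimension and quasi-polynomial in the inverse coverage. No surrogate objective is needed, and the sparsity budget is met exactly. Under randomized ETH, the quasi-polynomial dependence cannot be removed, even for the uniform distribution.

These results concern complexity. The polynomial in our exponent has large degree, and we do not propose the algorithm as a practical explainer. It remains open whether time $\mathrm{poly}(d)\exp(\widetilde O(\ln^2(1/\gamma)))$ suffices for fixed $\epsilon$, which would match Theorem 1.

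## A ADDITIONAL THEORETICAL BACKGROUND

**Bonami's inequality** [O'Donnell, 2014, Theorem 9.21]. If $F$ has degree at most $D$ in independent uniform signs, then $\|F\|_n\le(n-1)^{D/2}\|F\|_2$ for every $n\ge2$.

**Markov's polynomial inequality** [see Nisan and Szegedy, 1994]. A real polynomial $G$ of degree at most $D$ satisfies $\max_{[0,N]}|G'|\le(2D^2/N)\max_{[0,N]}|G|$.

**Littlewood–Offord inequality** [Erdős, 1945]. A linear form in $n$ independent fair bits, with nonzero real coefficients, takes any given value with probability at most $2^{-n}\binom n{\lfloor n/2\rfloor}\le(n+1)^{-1/2}$.

**Gap Max-Cut** [Impagliazzo et al., 2001; Dinur, 2007; Papadimitriou and Yannakakis, 1991]. Randomized ETH asserts that, for some $c_1>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{c_1N})$. Together with sparsification, quasi-linear PCPs and the linear-size reduction to Max-Cut, it implies the following. There are a degree bound and a constant $c_2>0$ such that, for every $c>0$, no bounded-error algorithm running in time $\exp(n^{1-c})$ distinguishes a maximum cut of at least $K$ from one of at most $K-c_2n$. The input is the number $K$ and a graph within the degree bound, having at most $n$ vertices and at most $n$ edges.
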